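# A Short Proof for Unit-Ball Motion Planning with Revolving Areas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solomon and Halperin gave a complete motion-planning algorithm for $m$ labeled unit balls among polyhedral obstacles in $\mathbb{R}^d$, for fixed $d\geqslant 2$, under the assumption that the start and target positions are distinct and have revolving areas, which may overlap. We give a short proof of their theorem under the same assumptions, with the same bounds on running time and path complexity. While one robot travels, every other robot is placed by a single formula. One affine function, evaluated at four pairs of points, shows that these robots do not collide. The formula is Lipschitz, so the total length is within a factor depending only on $d$ of the length of the initial single-robot paths. For discs among polygonal obstacles of complexity $n$ in the plane, we recover the running time $O(n^2m+m(m+n)\log(m+n))$.

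## 1 Introduction

In labeled multi-robot motion planning, each robot has to reach its own target without hitting an obstacle or another robot. The problem is PSPACE-hard already for rectangles in the plane [6], so efficient algorithms rely on assumptions about the input. We consider the assumption that each start or target placement lies in a *revolving area*: a ball of radius 2 that avoids the obstacles and all the other start and target placements.

### 1.1 Previous Work

Revolving areas were introduced by Solomon and Halperin [8]. Their robots travel one at a time. Whenever the traveling robot reaches an occupied revolving area, it waits while the occupant slides to the far side of that area. The occupant then stays opposite the traveler, and slides back during a second wait. The difficulty is that revolving areas overlap, so a sliding robot might hit one that has already moved aside. This is ruled out in [8, Proposition 1] by an analysis of six geometric cases.

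Agarwal, Geft, Halperin and Taylor [1] obtained a constant-factor approximation of the minimum total length in the plane. They make the position of a parked robot a continuous function of the position of the traveler, designed to displace the parked robot as little as possible. They then prove feasibility for this map, and bound its cost by a combination of local and global arguments. More recently, Farhana, Filtser and Goldshtein [4] studied discs under other separation assumptions. Their result for labeled discs requires the start and target positions to be at distance at least 2 from the obstacles, which revolving areas do not guarantee.

### 1.2 Contribution

We prove the main theorem of [8], both in its general form (Theorem 1) and in its planar form (Theorem 2). The argument rests on one observation (Proposition 1). For each parked robot near the traveler, consider the segment from its position to the far side of its revolving area. *Any two of these segments are at distance at least 2.* Each such robot may therefore be anywhere on its segment, independently of the others.

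This lets us interpolate linearly along the segments. The six cases disappear, and so do the waiting periods and the treatment of simultaneous events. The length analysis reduces to a Lipschitz estimate. It removes the additive term from the length bound of [8] in every fixed dimension, as was done for the plane in [1].

**Remark.** The antipodal point $\rho_z$, the detours of Section 2.4, and the planar subroutines and shortcut argument of Sections 3 and 5 come from [8]. The last step of our Proposition 1 is a vector form of [8, Lemma 3], and two of the six cases in [8] also compare coordinates along the line joining two centers. The use of a continuous retraction map is due to [1]. The new parts are the separation of entire segments, its proof, and the interpolation formula. We use no statement of [1] or [8] without proof. The separate hardness result of [8] on ordering the robots is not treated here.

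## 2 Algorithmic Framework

### 2.1 Preliminaries and Assumptions

Fix $d\geqslant2$. Let $\mathcal O\subset\mathbb R^d$ be a polyhedral obstacle space of complexity $n$. The robots are open unit balls, located by their centers. The free space is $\mathcal F=\{x:\operatorname{dist}(x,\mathcal O)\geqslant1\}$. A *motion plan* consists of paths in $\mathcal F$ over a common time interval, the $i$th leading from $s_i$ to $t_i$, such that any two robots are always at distance at least 2.

As in [8], we assume that the $2m$ *positions* $s_i,t_i$ are distinct and that each has a revolving area. In terms of distances, this says that for each position $z$ there is a *center* $c_z$ with

$$\|z-c_z\|\leqslant1,\qquad \operatorname{dist}(c_z,\mathcal O)\geqslant2,\qquad \|y-c_z\|\geqslant3\ \text{ for every position }y\neq z. \tag{1}$$

The *core* $\mathcal C_z$ and the *buffer* $\mathcal B_z$ are the open balls about $c_z$ of radii 1 and 3. A bar denotes closure.

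By (1) and the triangle inequality, $\overline{\mathcal C}_z\subseteq\mathcal F$, and any two centers, as well as any two positions, are at distance at least 2. So the cores are disjoint. Comparing volumes gives the *packing bound*: a closed ball of radius $R$ contains at most $(R+1)^d$ centers. In particular, every point lies in at most $4^d$ closed buffers.

### 2.2 Algorithm Overview

We first find a path in $\mathcal F$ for each robot alone. The robots then take turns. In its turn, a robot follows its path, with detours around the cores of the occupied positions. When it is at $x$, the robot parked at $z$ is at a point $f_z(x)$, which we now define.

### 2.3 Retraction

For $x\notin\mathcal C_z$, put

$$r_z=\|c_z-x\|\geqslant 1,\qquad \nu_z=\frac{c_z-x}{r_z},\qquad \rho_z=c_z+\nu_z .$$

Thus $\rho_z$ is the point of $\overline{\mathcal C}_z$ farthest from $x$. We suppress the dependence of these quantities on $x$.

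**Definition 1.** *The* retraction *of $z$ is the map*

$$f_z(x)=(1-\lambda_z)\,z+\lambda_z\,\rho_z,\qquad\text{where }\ \lambda_z=\max\Big\{0,\frac{3-r_z}{2}\Big\}\in[0,1].$$

The point $f_z(x)$ lies on the segment $[z,\rho_z]\subseteq\overline{\mathcal C}_z$, and it equals $z$ when $x\notin\mathcal B_z$.

**Lemma 1.** *For $x,x'\notin\mathcal C_z$ we have $\|f_z(x)-x\|\geqslant2$ and $\|f_z(x)-f_z(x')\|\leqslant2\|x-x'\|$.*

*Proof.* We drop the subscript $z$. The first claim follows from

$$\langle f(x)-x,\nu\rangle=r+(1-\lambda)\langle z-c,\nu\rangle+\lambda\geqslant r-1+2\lambda\geqslant2 .$$

For the second, mark the quantities belonging to $x'$ with primes. Since $\|x-x'\|^2=(r-r')^2+rr'\|\nu-\nu'\|^2$, both $2|\lambda-\lambda'|$ and $\|\rho-\rho'\|$ are at most $\|x-x'\|$. Now use $\|\rho-z\|\leqslant2$ in the identity

$$f(x)-f(x')=(\lambda-\lambda')(\rho-z)+\lambda'(\rho-\rho').\qquad\square$$

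The next proposition handles the overlaps between revolving areas.

**Proposition 1.** *Let $y\neq z$ be positions, and let $x$ satisfy $1\leqslant r_y,r_z\leqslant3$. Then the segments $[y,\rho_y]$ and $[z,\rho_z]$ are at distance at least 2.*

*Proof.* Let $\delta=\|c_y-c_z\|\geqslant2$. The segments lie in $\overline{\mathcal C}_y$ and $\overline{\mathcal C}_z$, so we may assume $\delta\leqslant4$. The function

$$\varphi(p)=\|p-c_z\|^2-\|p-c_y\|^2$$

is affine, and its gradient $2(c_y-c_z)$ has norm $2\delta$. It therefore suffices to prove $\varphi(u)-\varphi(v)\geqslant4\delta$ for the four pairs of endpoints $u\in\{y,\rho_y\}$, $v\in\{z,\rho_z\}$. From (1) and the assumption on $x$,

$$\varphi(y)\geqslant8,\qquad\varphi(z)\leqslant-8,\qquad\varphi(x)\leqslant8 .$$

For the pair $(y,z)$, this gives $\varphi(y)-\varphi(z)\geqslant16\geqslant4\delta$.

For the pair $(\rho_y,z)$, recall that $\rho_y=c_y+(c_y-x)/r_y$ with $r_y\geqslant1$, and note that $\varphi(c_y)=\delta^2$. As $\varphi$ is affine,

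$$\varphi(\rho_y)-\varphi(z)\geqslant\delta^2+\frac{\delta^2-8}{r_y}+8\geqslant\min\{\delta^2+8,\ 2\delta^2\}\geqslant4\delta .$$

The pair $(y,\rho_z)$ is symmetric, since exchanging $y$ and $z$ changes the sign of $\varphi$.

For the pair $(\rho_y,\rho_z)$, we use $c_y-c_z=r_y\nu_y-r_z\nu_z$ to get

$$\varphi(\rho_y)-\varphi(\rho_z)=2\delta^2+2\langle c_y-c_z,\nu_y-\nu_z\rangle=2\delta^2+2(r_y+r_z)\big(1-\langle\nu_y,\nu_z\rangle\big)\geqslant4\delta.\qquad\square$$

**Corollary 1.** *If $y\neq z$ and $x\notin\mathcal C_y\cup\mathcal C_z$, then $\|f_y(x)-f_z(x)\|\geqslant2$.*

*Proof.* If $x$ lies in both buffers, apply Proposition 1. Otherwise, say $x\notin\mathcal B_y$. Then $f_y(x)=y$ is at distance at least 3 from $c_z$, while $f_z(x)$ is at distance at most 1 from $c_z$. $\square$

### 2.4 Constructing a New Path

The positions occupied during the turn of robot $i$ form the set $Z_i=\{t_j:j<i\}\cup\{s_j:j>i\}$. Let $\gamma_i$ be a path in $\mathcal F$ from $s_i$ to $t_i$. By (1), its endpoints lie in no buffer $\mathcal B_z$ with $z\in Z_i$.

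Follow $\gamma_i$ until it first enters a core $\mathcal C_z$ with $z\in Z_i$, say at $p$. Let $q$ be its last exit from that core. Replace the part between $p$ and $q$ by a shortest arc of the sphere $\partial\mathcal C_z$, and continue in the same way from $q$. Each core is treated at most once. Call the resulting path $\gamma_i'$.

**Lemma 2.** *The path $\gamma'_i$ lies in $\mathcal F$, avoids $\mathcal C_z$ for all $z\in Z_i$, and is at most $\pi/2$ times as long as $\gamma_i$.*

*Proof.* The retained parts of $\gamma_i$ avoid these cores by construction. The sphere $\partial\mathcal C_z$ lies in $\mathcal F$, and it meets no core because the cores are open and disjoint. The new arc from $p$ to $q$ has length at most $\frac\pi2\|p-q\|$, while the part it replaces has length at least $\|p-q\|$. $\square$

### 2.5 The Algorithm

Compute the centers, and for each $i$ a path $\gamma_i$ in $\mathcal F$ from $s_i$ to $t_i$. If some $\gamma_i$ does not exist, there is no motion plan, and we report this. Otherwise, parametrize $\gamma_i'$ by $[i-1,i]$. At time $\tau\in[i-1,i]$,

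- robot $i$ is at $\gamma'_i(\tau)$;
- the robot parked at $z\in Z_i$ is at $f_z(\gamma_i'(\tau))$.

These points are well defined by Lemma 2. Since $f_z(s_i)=f_z(t_i)=z$, consecutive turns fit together, and each robot follows a continuous path from its start to its target. The traveler stays in $\mathcal F$ by Lemma 2, and the parked robots do so because they remain in their closed cores. Lemma 1 separates the traveler from the parked robots, and Corollary 1 separates the parked robots from one another. Hence the output is a motion plan.

## 3 Concrete Methods

The algorithm needs subroutines that find the centers, find the initial paths, and intersect paths with spheres. As in [8], the general theorem is stated in terms of their costs, in the real RAM model. In the plane we use the following standard tools.

***Finding Revolving Areas.*** The set of points at distance at least 2 from the obstacles has complexity $O(n)$ and can be computed in $O(n\log^2n)$ time [7]. A vertical decomposition splits it into $O(n)$ cells of constant complexity in $O(n\log n)$ time [3, Chapter 6]. For a position $z$, only the $O(1)$ positions within distance 4 of $z$ matter in (1), and we find them by inspecting all positions. Each cell can then be searched in constant time for a point satisfying (1). All the centers are thus found in $O(n\log^2n+m(n+m))$ time.

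***Finding Original Paths.*** In $O(n^2)$ time one can find a shortest path for a unit disc among polygonal obstacles, or determine that no path exists [5]. Such a path is simple, and consists of $O(n)$ line segments and arcs of unit circles centered at obstacle vertices.

***Computing Intersections.*** A plane sweep reports the $k$ intersections among $N$ line segments and circular arcs in $O((N+k)\log N)$ time [2].

## 4 General Analysis

Paths are represented as sequences of *arcs*, that is, algebraic pieces of constant description complexity. The *complexity* of a path is its number of arcs. On $\overline{\mathcal B}_z\setminus\mathcal C_z$ the map $f_z$ is given by one algebraic formula, so it sends an arc to an arc. The same convention is used in [8] for images under $\rho_z$.

A path *crosses* an open ball at each time at which it passes from the complement into the ball, or back. For this purpose we regard a path as stationary before it starts and after it ends. We use the parameters of [8]:

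- $M$ is the time needed to find all the centers.
- $F$ is the time needed to find all the paths $\gamma_i$, or to detect that one does not exist.
- $K$ and $L$ are the total complexity and the total length of the $\gamma_i$.
- $I$ is the number of crossings of $\gamma_i$ with $\mathcal C_z$ and of $\gamma_i'$ with $\mathcal B_z$, summed over all $i$ and $z\in Z_i$.
- $Q$ is the time needed to compute these crossings.

**Theorem 1.** *Fix $d\geqslant2$, and consider $m$ unit-ball robots among polyhedral obstacles in $\mathbb R^d$ whose start and target positions are distinct and have revolving areas. A motion plan exists if and only if each robot alone can reach its target. The algorithm finds one, or reports that none exists, in*

$$O(M+F+Q+I\log I+K+m)$$

*time. The plan has total complexity $O(K+I)$ and total length at most $\frac\pi2(1+2\cdot4^d)\,L$.*

*Proof.* Correctness was shown in Section 2.5.

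A parked robot moves only while the traveler is in its buffer. By Lemma 1, it then moves at most twice as fast as the traveler. At most $4^d$ buffers contain the traveler at any time, so the total distance covered in turn $i$ is at most $1+2\cdot4^d$ times the length of $\gamma_i'$. Lemma 2 now gives the length bound.

To construct the plan, sort the core crossings along $\gamma_i$, and store with each entrance the last exit from the same core. One scan then produces $\gamma'_i$. Next, sort the buffer crossings along $\gamma'_i$ and cut its arcs at them. Over all $i$, this yields $O(K+I)$ arcs.

Scan these arcs in order, maintaining the set $H$ of those $z\in Z_i$ whose buffers have been entered and not yet left. The current arc $e$ lies in $\overline{\mathcal B}_z$ for $z\in H$, and misses $\mathcal B_z$ for every other $z\in Z_i$. In particular $|H|\leqslant4^d$. Output $e$ for the traveler and $f_z\circ e$ for each $z\in H$. Finally, fill each gap in the schedule of a robot with one stationary arc.

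Since $K\geqslant m$, the output has $O(K+I)$ arcs. Apart from the subroutines, we spend $O(I\log I)$ time on sorting and $O(K+I+m)$ time on everything else. $\square$

The length bound implies the bound $O(L+I)$ of [8].

**Remark.** The same argument justifies the original plan of [8]. There, the robot parked at $z$ is at $z$ when $r_z>3$, somewhere on $[z,\rho_z]$ when $r_z=3$, and at $\rho_z$ when $r_z<3$. In each case it is at distance at least 2 from the traveler, and the proof of Corollary 1 applies unchanged. The scan above constructs that plan if we use $\rho_z$ in place of $f_z$ and insert a wait and a segment of length at most 2 at each buffer crossing. As $\rho_z$ is 1-Lipschitz, the total length is $O(L+I)$.

## 5 The Case of Shortest Paths in $\mathbb R^2$

Now let $d=2$, and let the $\gamma_i$ be shortest paths. It remains to bound $I$ and $Q$. We follow the shortcut argument of [8, Lemma 6].

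**Lemma 3.** *Let $\gamma$ be a shortest path in $\mathcal F$ with $k$ arcs. There are $O(k+m)$ pairs $(e,z)$ such that the arc $e$ of $\gamma$ meets $\overline{\mathcal B}_z$.*

*Proof.* By the packing bound, there are $O(k)$ such pairs in which $e$ has an endpoint within distance 5 of $c_z$. These include all the pairs in which $e$ is circular, since then $e$ has diameter at most 2.

Fix $z$. In each remaining pair $(e,z)$, the arc $e$ is a segment. Choose a point $p_e\in e\cap\overline{\mathcal B}_z$; the segment extends more than 2 on both sides of it. We show that the points $p_e$ are pairwise at distance at least 1. There are then only $O(1)$ of them, which proves the lemma.

Suppose that $\|p_e-p_{e'}\|<1$ for some $e\neq e'$. Choose coordinates in which $e$ lies on the horizontal axis and $p_{e'}=(0,h)$ with $0\leqslant h<1$. Then $e$ contains $[-1,1]\times\{0\}$.

We claim that the segment from $(0,0)$ to $(0,h)$ lies in $\mathcal F$. Otherwise, some obstacle point $(a,b)$ is at distance less than 1 from a point $(0,w)$ with $0\leqslant w\leqslant h$. Then $|a|<1$ and $b>-1$. Since $(a,0)\in e\subseteq\mathcal F$, it follows that $b\geqslant1>h$. Thus $(a,b)$ is at least as close to $p_{e'}$ as to $(0,w)$, contradicting $p_{e'}\in\mathcal F$.

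The part of $\gamma$ between $(0,0)$ and $p_{e'}$ passes through an endpoint of $e'$, so its length exceeds 2. Replacing it by this free segment shortens $\gamma$, a contradiction. $\square$

**Theorem 2.** *Consider $m$ unit-disc robots among polygonal obstacles of complexity $n$ in $\mathbb R^2$ whose start and target positions are distinct and have revolving areas. In $O(n^2m+m(m+n)\log(m+n))$ time one can find a motion plan or report that none exists. The plan has total complexity $O(nm+m^2)$ and total length at most $\frac{33\pi}{2}L$, where $L$ is the sum of the lengths of the individual shortest paths.*

*Proof.* Section 3 gives $M=O(n\log^2n+m(n+m))$, $F=O(n^2m)$ and $K=O(nm)$.

Fix $i$, and consider the $O(n)$ arcs of $\gamma_i$ together with the circles $\partial\mathcal C_z$ and $\partial\mathcal B_z$ for $z\in Z_i$. The path is simple, and the circles have $O(m)$ intersections among themselves by the packing bound. No arc of the path overlaps a circle, because no center is an obstacle vertex. By Lemma 3, the path therefore has $O(n+m)$ intersections with the circles. One sweep finds all these intersections in $O((n+m)\log(n+m))$ time.

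The path $\gamma'_i$ consists of parts of $\gamma_i$ and at most one arc of each $\partial\mathcal C_z$. So the crossings of both $\gamma_i$ and $\gamma_i'$ can be read off from these intersections, and there are $O(n+m)$ of them. Summing over $i$ gives $I=O(m(n+m))$ and $Q=O(m(n+m)\log(n+m))$. Substituting in Theorem 1 completes the proof. $\square$

## 6 Conclusions and Further Research

Overlapping revolving areas need no case analysis, because the segments along which nearby robots retract are pairwise separated. Every motion plan has length at least the sum of the individual shortest-path lengths. Hence, under the assumptions of Theorem 2, the algorithm approximates the minimum total length within a factor of $33\pi/2<52$. We have not tried to optimize this constant. It would be interesting to know whether an analogue of Proposition 1 holds for balls of different radii, an extension proposed in [8].

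## References

1. P. K. Agarwal, T. Geft, D. Halperin, E. Taylor. Multi-robot motion planning for unit discs with revolving areas. *Proc. ISAAC 2022*, LIPIcs 248, 35:1–35:20. arXiv:2210.00123.
2. J. L. Bentley, T. A. Ottmann. Algorithms for reporting and counting geometric intersections. *IEEE Trans. Computers* C-28 (1979), 643–647.
3. M. de Berg, O. Cheong, M. van Kreveld, M. Overmars. *Computational Geometry: Algorithms and Applications*, 3rd ed. Springer, 2008.
4. T. Farhana, O. Filtser, S. Goldshtein. Unlabeled multi-robot motion planning with improved separation trade-offs. arXiv:2603.19502, 2026. A shorter version appeared in *Proc. SoCG 2026*.
5. J. Hershberger, L. J. Guibas. An $O(n^2)$ shortest path algorithm for a non-rotating convex body. *J. Algorithms* 9 (1988), 18–46.
6. J. E. Hopcroft, J. T. Schwartz, M. Sharir. On the complexity of motion planning for multiple independent objects; PSPACE-hardness of the "warehouseman's problem". *Int. J. Robotics Research* 3(4) (1984), 76–88.
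7. K. Kedem, R. Livne, J. Pach, M. Sharir. On the union of Jordan regions and collision-free translational motion amidst polygonal obstacles. *Discrete Comput. Geom.* 1 (1986), 59–71.
8. I. Solomon, D. Halperin. Motion planning for multiple unit-ball robots in $\mathbb R^d$. arXiv:1807.05428, 2018.
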